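# Out-of-Sample Explained Variance in Group-Sparse Block PCA with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the variance that correlated sparse components explain in a sample is also explained in the population. For Gaussian data with arbitrary covariance, we prove that the objective of the Group-Sparse Maximum Variance (GSMV) formulation of Chavent and Chavent is a lower confidence bound for the population explained variance, simultaneously for all loadings and all numbers $m$ of components. The required regularization parameter is explicit and does not depend on $m$. With $g$ groups of size $d$, GSMV therefore competes with the best $m$ loadings using $k$ groups each as soon as $n\gg m+k(d+\log g)$, where a parameter count would ask for $n\gg mk(d+\log g)$. We also show that, in high dimension, the minimax loss per component is of order $\sqrt{k(d+\log g)/n}$ for all $m\le n^{1-\delta}$. These results rest on new uniform deviation inequalities for the nuclear norm. No such correction exists for the adjusted and subspace variances, and discrete data can force a parameter of order $\sqrt{m/n}$.

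## Introduction

Let $A$ be an $n\times p$ data matrix whose variables form $g$ groups of size at most $d$, and let $Z=[z_1\dots z_m]$ be a block of loadings. Sparse loadings produce correlated components, whose variances cannot simply be added. Chavent and Chavent [5, 6] compare six ways of discounting this redundancy. They retain the *optimal projected variance*, which they perturb by the group-$\ell_1$ norm:

$$
\operatorname{var}(AZ)=\max_{X^TX=I_m}\sum_{j}\langle Az_j,x_j\rangle^2,\qquad 
\operatorname{var}^\gamma(AZ)=\max_{X^TX=I_m}\sum_{j}\big[\langle Az_j,x_j\rangle-\gamma\|z_j\|_1\big]_+^2 .
$$

This leads to the formulation

$$
\text{(GSMV)}\qquad \max_{\|z_j\|\le1,\ j=1\dots m}\ \operatorname{var}^\gamma(AZ),
$$

which reduces for $d=1$ to the block $\ell_1$ method of Journée et al. [9].

Sparsity is imposed because $A$ is a noisy sample from a population with covariance $\Sigma$. The quantity of interest is hence $\operatorname{var}(BZ)$, where $B=\Sigma^{1/2}$. But both $Z$ and $X$ are fitted to the sample, so the reported variance may be spurious. In [5], the unusual position of the penalty is justified by its numerical advantages, and $\gamma$ is chosen empirically.

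Among earlier works, those on block methods [9, 18] study the convergence of the iterations. Those on minimax sparse PCA [2, 4, 20] assume sparse eigenvectors and an eigengap, which an explained variance criterion does not need. General bounds for matrix factorization [8] avoid such assumptions, but grow with the total number of fitted parameters.

We show that the perturbed variance is the appropriate correction for overfitting. For Gaussian data with normalized groups, with high probability,

$$
\operatorname{var}^\gamma(AZ)\le \operatorname{var}(BZ)\quad\text{for all } m \text{ and all } Z,\qquad\text{where }\gamma\asymp\sqrt{(d+\log g)/n}.
$$

This follows from an inequality for the nuclear norm:

$$
\|AT\|_*\le\|BT\|_*+\gamma\sum_j\|t_j\|_1\qquad\text{for all matrices }T. \tag{1}
$$

For one column, (1) and its reverse are classical. They follow from Gordon's comparison [7], as in [15], or from the matrix deviation inequality [16, 12]. Applying the one-column bound to each singular direction of $BT$ gives (1) with $\gamma\sqrt m$ in place of $\gamma$, and Section 5.2 shows that this loss is real for some discrete data. Gordon's comparison itself does not extend exactly to matrix variables: the recent versions [22, 23] carry error terms or are asymptotic. So we take two other routes. The first goes through the Araki–Yamagami inequality, and the second through the log-concavity of the square root of a Wishart matrix.

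Section 1 fixes the notation and Section 2 states the deviation inequalities. Section 3 applies them to GSMV, and Section 4 determines the minimax rate. Section 5 treats other variance definitions and discrete data. The longer proofs are gathered in the Appendix.

## 1. Sample and population explained variance

We observe $n$ independent $N(0,\Sigma)$ vectors and normalize the data so that

$$
A=GB/\sqrt n,\qquad G\in\mathbb R^{n\times p}\text{ with independent } N(0,1)\text{ entries}.
$$

No assumption is made on $\Sigma$. For data centered by their sample mean, replace $n$ by $n-1$. Variances are considered for $m\le\min(n,p)$, and $C$ denotes absolute constants.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The group norm $\|z\|_1$ is the sum of the Euclidean norms of the $g$ blocks of $z$. For matrices we set

$$
\|T\|_1=\sum_j\|t_j\|_1,\qquad \|Z\|_{1,2}=\Big(\sum_j\|z_j\|_1^2\Big)^{1/2}.
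$$

For a matrix $K=[K_1\dots K_g]$ with $p$ columns and a standard Gaussian vector $h$, let

$$
w(K)=\mathbb E\max_{\|z\|_1\le1}\langle h,Kz\rangle,\qquad \rho(K)=\max_{\|z\|_1\le1}\|Kz\|=\max_i\|K_i\|_2 .
$$

Both quantities involve a single loading. We put $w=w(B)$ and $\rho=\rho(B)$. The standard bounds on Gaussian maxima give

$$
\sqrt{2/\pi}\,\rho(K)\le w(K)\le\rho(K)\big(\sqrt d+\sqrt{2\log g}\big). \tag{2}
$$

**Lemma 1.1.** *Let $\mathcal C=\{c\in\mathbb R^m: c\ge0,\ \|c\|\le1\}$ and $Z_c=Z\operatorname{diag}(c)$. Then $\|Z_c\|_1\le\|Z\|_{1,2}$ on $\mathcal C$, $\operatorname{var}^0=\operatorname{var}$, and for $\gamma\ge0$*

$$
\sqrt{\operatorname{var}^\gamma(AZ)}=\max_{c\in\mathcal C}\big(\|AZ_c\|_*-\gamma\|Z_c\|_1\big). \tag{3}
$$

*The same holds for $B$. If all $z_j$ have norm at most one and lie in the range of an orthogonal projector $P$, then*

$$
\operatorname{var}(BZ)\le\|BP\|_F^2 . \tag{4}
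$$

**Proof.** The first claim is Cauchy–Schwarz, and the second follows by changing the signs of the $x_j$. For (3), use $\|[v]_+\|=\max_{c\in\mathcal C}\langle c,v\rangle$, exchange the two maxima, and recall that $\max_X\langle X,Y\rangle=\|Y\|_*$. Inequality (4), due to [5], follows by summing $\langle Bz_j,x_j\rangle^2\le\|PB^Tx_j\|^2$. ∎

## 2. Uniform deviations of the nuclear norm

The proofs of this section apply to any norm in place of $\|z\|_1$.

### 2.1 An upper bound with explicit constants

**Theorem 2.1.** *Let $u>0$ and*

$$
\gamma_0=\frac{\pi\big(1+\sqrt{2/n}\big)\,w+\big(9+\sqrt{2u}\big)\rho}{\sqrt n}.
$$

*With probability at least $1-e^{-u}$, every matrix $T$ with $p$ rows and any number of columns satisfies*

$$
\|AT\|_*\le\|BT\|_*+\gamma_0\|T\|_1 .
$$

*The same holds with $\gamma_0=(C\Lambda^2w+\Lambda\rho\sqrt{2u})/\sqrt n$ if the rows of $G$ are independent copies of a centered isotropic vector which is a $\Lambda$-Lipschitz image of a standard Gaussian vector.*

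The proof is in Section 7.2.

### 2.2 A two-sided bound

Sampling makes orthogonal components slightly correlated, so the sample nuclear norm is biased downwards. A two-sided bound must hence be centered at

$$
\nu_n(Y)=\mathbb E\|GY\|_*/\sqrt n .
$$

**Lemma 2.2.** *If $Y$ has $m\le n$ columns, then $\kappa\|Y\|_*\le\nu_n(Y)\le\|Y\|_*$, where $\kappa=\big(1+\frac{m+1}n\big)^{-1/2}$.*

**Proof.** By rotation invariance, we may take $Y=\operatorname{diag}(s_j)$ with $s_j\ge0$, and $G$ of size $n\times m$. The upper bound follows from $\|GY\|_*\le\sum_js_j\|Ge_j\|$.

Let $S=G^TG/n$. Testing against $\operatorname{polar}(G)$ gives $\|GY\|_*/\sqrt n\ge\operatorname{tr}(S^{1/2}Y)$. By invariance $\mathbb ES^{1/2}=(\mathbb E\sqrt\xi)I$, where $\xi$ is a uniformly chosen eigenvalue of $S$. Finally, Hölder's inequality gives $1=\mathbb E\xi\le(\mathbb E\sqrt\xi)^{2/3}(\mathbb E\xi^2)^{1/3}$, and $\mathbb E\xi^2=\kappa^{-2}$. ∎

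The key fact is that the gradient of $Y\mapsto\|GY\|_*$ fluctuates no more than a standard Gaussian matrix, however badly conditioned $Y$ is.

**Lemma 2.3.** *Let $Y\in\mathbb R^{p\times m}$ have rank $m\le n$, and let $J_Y=G^T\operatorname{polar}(GY)$. Then for all $\Theta\in\mathbb R^{p\times m}$,*

$$
\mathbb E\exp\langle\Theta,J_Y-\mathbb EJ_Y\rangle\le\exp\big(\|\Theta\|_F^2/2\big).
$$

**Theorem 2.4.** *Let $m\le n$, let $\mathcal Y\subset\mathbb R^{p\times m}$ be a bounded set containing $0$, and let $H$ be a standard Gaussian $p\times m$ matrix. Then*

$$
\mathbb E\sup_{Y\in\mathcal Y}\big|\,\|GY\|_*-\mathbb E\|GY\|_*\big|\le C\,\mathbb E\sup_{Y\in\mathcal Y}\langle H,Y\rangle . \tag{5}
$$

*In particular, let $\Delta_n$ be the supremum of $\big|\|AT\|_*-\nu_n(BT)\big|$ over all $T$ with at most $n$ columns and $\|T\|_1\le1$. Then $\mathbb E\Delta_n\le Cw/\sqrt n$, and with probability at least $1-e^{-u}$,*

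$$
\Delta_n\le\gamma_1:=(Cw+\rho\sqrt{2u})/\sqrt n .
$$

Both proofs are in Section 7.3. For $m=1$, (5) is the Gaussian matrix deviation inequality of [16, 12].

## 3. Statistical properties of the GSMV formulation

### 3.1 The objective is a confidence bound

**Theorem 3.1.** *With probability at least $1-e^{-u}$, for all $m$, all $Z$ and all $\gamma\ge\gamma_0$,*

$$
\operatorname{var}^{\gamma}(AZ)\le\operatorname{var}^{\gamma-\gamma_0}(BZ)\le\operatorname{var}(BZ). \tag{6}
$$

*With probability at least $1-e^{-u}$, for all $m$ and all $Z$,*

$$
\kappa\sqrt{\operatorname{var}(BZ)}-\gamma_1\|Z\|_{1,2}\le\sqrt{\operatorname{var}(AZ)}\le\sqrt{\operatorname{var}(BZ)}+\gamma_1\|Z\|_{1,2}. \tag{7}
$$

**Proof.** For (6), insert Theorem 2.1 with $T=Z_c$ into (3). For (7), do the same with Theorem 2.4 and Lemma 2.2. ∎

These bounds hold however $m$ and $Z$ were selected, and in particular at every iterate of the GSMV algorithm. Since $Z$ is not normalized, replacing $z_j$ by $\mu_jz_j$ covers the weights $\mu_j$ of [5]. Parameters $\gamma_j\ge\gamma$ that vary with $j$ only decrease the left side of (6).

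### 3.2 Choice of the regularization parameter

As in [5], write $\gamma=\lambda\gamma_{\max}$ with $\gamma_{\max}=\max_i\|A_i\|_2$. If $z$ attains $\rho$, then $\gamma_{\max}^2\ge\|Az\|^2$, which is distributed as $\rho^2\chi_n^2/n$. Moreover $\chi_n^2\ge n-2\sqrt{un}$ with probability at least $1-e^{-u}$ [11]. So for $n>4u$, by (2), the choice

$$
\lambda=\frac{\pi\big(1+\sqrt{2/n}\big)\big(\sqrt d+\sqrt{2\log g}\big)+9+\sqrt{2u}}{(n-2\sqrt{un})^{1/2}}
$$

makes $\operatorname{var}^\gamma(AZ)$ a simultaneous lower confidence bound of level $1-2e^{-u}$. This choice depends neither on $\Sigma$ nor on $m$. Its numerical constants are conservative.

### 3.3 Performance of the maximizer

**Theorem 3.2.** *Fix any $Z$ with $m$ columns of norm at most one. With probability at least $1-2e^{-u}$, for every $\gamma\ge\gamma_0$, every global solution $\hat Z$ of GSMV satisfies*

$$
\sqrt{\operatorname{var}(B\hat Z)}\ \ge\ \sqrt{\operatorname{var}^{\gamma-\gamma_0}(B\hat Z)}\ \ge\ \kappa\sqrt{\operatorname{var}(BZ)}-2\gamma\|Z\|_{1,2}. \tag{8}
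$$

**Proof.** Let $T=Z_c$, where $c$ attains $\sqrt{\operatorname{var}(BZ)}$ in (3). As a function of $G$, $\|AT\|_*$ is Lipschitz with constant $\|BT\|_F/\sqrt n\le\rho\|T\|_1/\sqrt n$. By Gaussian concentration and Lemma 2.2,

$$
\|AT\|_*\ge\kappa\|BT\|_*-\gamma_0\|T\|_1
$$

with probability at least $1-e^{-u}$. By (3), the right side of (8) is then at most $\sqrt{\operatorname{var}^\gamma(AZ)}\le\sqrt{\operatorname{var}^\gamma(A\hat Z)}$. It remains to apply (6) to $\hat Z$. ∎

If $\rho\le1$ and each $z_j$ uses at most $k$ groups, then $\|Z\|_{1,2}\le\sqrt{mk}$. After division by $\sqrt m$, (8) gives a relative loss $O(m/n)$ and an additive loss $2\gamma\sqrt k$. Both can be made small when $n\gg m+k(d+\log g)$, without knowing $k$.

The bound also yields subspace recovery when the leading eigenvalues are close or equal. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $\Sigma$, let $V$ hold $m<p$ leading eigenvectors, and put $v=\sum_{j\le m}\sigma_j^2$. Let $\hat P$ be a rank $m$ orthogonal projector whose range contains the $\hat z_j$. Expanding in the eigenbasis, then using (4) and (8) with $Z=V$, gives

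$$
\tfrac12(\sigma_m^2-\sigma_{m+1}^2)\|\hat P-VV^T\|_F^2\le v-\|B\hat P\|_F^2\le\frac{m+1}{n}\,v+4\gamma\sqrt v\,\|V\|_{1,2}.
$$

## 4. The minimax loss of explained variance

Let all groups have size $d$, and put $L=d+\log g$. Let $\mathcal Z_k$ be the set of blocks of $m$ unit loadings which use at most $k$ groups each. For an estimator $\hat Z$ with columns of norm at most one, the *loss per component* is

$$
R(\hat Z)=\max_{Z\in\mathcal Z_k}\sqrt{\operatorname{var}(BZ)/m}-\sqrt{\operatorname{var}(B\hat Z)/m}.
$$

We consider all covariances with $\rho\le1$. For $d=1$, this includes all correlation matrices.

**Theorem 4.1.**

1. *If $m\le\sqrt{nL}$, then GSMV with $\gamma=C\sqrt{L/n}$, for $C$ large enough, satisfies $R(\hat Z)\le(2C+1)\sqrt{kL/n}$ with probability at least $1-2e^{-L}$.*
2. *If $m\le n^{1-\delta}$ with $0<\delta<1$, there is an estimator $\tilde Z\in\mathcal Z_k$ such that $\mathbb ER(\tilde Z)\le C_\delta\sqrt{kL/n}$ whenever $\rho\le1$.*
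3. *If $g\ge256\,mk$, then for every estimator there is a $\Sigma$ with $\rho\le1$ for which $R(\hat Z)\ge0$ always and, with probability at least $1/2$,*

$$
R(\hat Z)\ge C^{-1}\min\Big\{1,\sqrt{k\big(d+\log\tfrac g{mk}\big)\big/n}\Big\}.
$$

So when $m\le n^{1-\delta}$, $256\,mk\le g^{1-\delta}$ and $kL\le n$, the minimax loss is of order $\sqrt{kL/n}$, which is the rate for a single component.

Part 1 follows from (8) with $u=L$, because $1-\kappa\le m/n$ and $\operatorname{var}(BZ)\le mk$ on $\mathcal Z_k$.

For part 2 we remove the bias by extrapolation in the sample size, a jackknife device used for covariance functionals in [10]. Let $r=\lceil1/\delta\rceil$. For $l=1\dots r$, let $A^{(l)}$ be the normalized matrix of the first $n_l=l\lfloor n/r\rfloor$ observations, and define

$$
\tilde N(T)=\sum_{l=1}^rb_l\|A^{(l)}T\|_*,\qquad b_l=\prod_{l'\ne l}\frac l{l-l'} .
$$

The estimator $\tilde Z$ maximizes $\max_{c\in\mathcal C}\tilde N(Z_c)$ over $\mathcal Z_k$. Parts 2 and 3 are proved in Section 7.4.

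## 5. Limits of the result

### 5.1 Other definitions of variance

The experiments of [5], with $p=20$, suggest that the choice of a definition has limited influence. This changes when $p\gg n$. Recall that the *adjusted variance* [21] sums the squared Gram–Schmidt residuals of the components, taken here in their given order. The *subspace variance* [17] is $\|AP\|_F^2$, where $P$ projects on the span of the loadings.

**Proposition 5.1.** *Let $\Sigma=I_p$, $d=1$, $n\to\infty$ and $p/n\to\infty$. There are three data-dependent unit loadings with $\|z_j\|_1\to1$ such that, in probability:*

- *the adjusted variance tends to $2$ in the sample and to $1$ in the population;*
- *the subspace variance tends to $\infty$ in the sample and equals $3$ in the population.*

**Proof.** Let $v$ maximize $\|Av\|$ among unit vectors orthogonal to $e_1,e_2$. Then $\|Av\|^2\sim p/n$. By independence, $Ae_1$, $Ae_2$ and $Av/\|Av\|$ are asymptotically orthonormal.

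Put $y=e_2+(n/p)^{1/4}v$, and take $z_1=e_1$, $z_2\propto e_1+y/p$ and $z_3=e_2$. In the sample and in the population, the first residual norm tends to $1$ and the second to $0$. The third tends to $0$ in the population, where $y$ aligns with $e_2$. It tends to $1$ in the sample, where $Ay$ aligns with $Av$. Finally, the loadings have the same span as $e_1,e_2,v$. ∎

So no $\ell_1$ correction with $\gamma\to0$ turns these two variances into simultaneous confidence bounds.

### 5.2 Discrete variables

GSMV is also applied in [5] to categorical data. For such data, the number of components can matter.

**Proposition 5.2.** *There is a constant $c_0>0$ with the following property. For each power $h$ of $4$, there is a centered distribution on $\{-1,0,1\}^{2h}$ such that, with $d=1$, $m=3h/2$ and $\gamma=c_0\sqrt{m/n}$,*

$$
\lim_{h\to\infty}\liminf_{n\to\infty}\ \mathbb P\big(\operatorname{var}^\gamma(AZ)>\operatorname{var}(BZ)\text{ for some }Z\in\mathcal Z_1\big)=1 .
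$$

The proof is in Section 7.5. For Gaussian data with the same covariance, $\gamma$ of order $\sqrt{\log m/n}$ is enough.

## 6. Conclusion

For Gaussian data, the GSMV objective bounds the population explained variance from below, uniformly over the loadings, with the regularization needed for one component. Its maximizer is minimax optimal for $m\le\sqrt{nL}$, and a bias-corrected constrained version is optimal up to $m=n^{1-\delta}$.

The confidence bound holds for the output of any algorithm, whereas the optimality statements concern global maximizers. We do not know whether Theorem 2.1 holds for all subgaussian rows, nor what the minimax rate is when $m$ is proportional to $n$.

## 7. Appendix

### 7.1 Classical results

Facts (a) to (d) can be found in [19]. Below, $G$, $G'$ and $H$ are independent standard Gaussian arrays.

**(a) Concentration.** If $f$ is $1$-Lipschitz, then $f(G)$ has variance at most $1$, and $\mathbb P(f(G)>\mathbb Ef(G)+\sqrt{2u})\le e^{-u}$.

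**(b) Sudakov–Fernique.** Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. One consequence is the Chevet–Gordon bound $\mathbb E\rho(A)\le\rho+w/\sqrt n$.

**(c) Talagrand.** If a centered process satisfies $\mathbb Ee^{t(\xi_Y-\xi_{Y'})}\le e^{t^2\|Y-Y'\|_F^2/2}$ for all $t,Y,Y'$, then $\mathbb E\sup\xi_Y\le C\,\mathbb E\sup\langle H,Y\rangle$.

**(d) Wishart matrices.** If $G$ is $n\times m$ with $m\le n$, then $\mathbb E\|G^TG/n-I\|_2^q\le C_q(m/n)^{q/2}$ for $q\ge1$.

**(e) Maurey–Pisier [14].** If $f$ is a Lipschitz vector-valued map and $\Phi$ is convex, then $\mathbb E\Phi(f(G)-\mathbb Ef(G))\le\mathbb E\Phi(\frac\pi2Df(G)G')$.

**(f) Brascamp–Lieb [3].** A probability density of the form $\psi(x)e^{-\|x\|^2/2}$ on a Euclidean space, with $\psi$ log-concave, has covariance at most $I$.

**(g) Araki–Yamagami [1].** For matrices of equal size, $\|(YY^T)^{1/2}-(Y'Y'^T)^{1/2}\|_F\le\sqrt2\,\|Y-Y'\|_F$.

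### 7.2 Proof of Theorem 2.1

Nuclear norms are invariant under permutations of the columns, so it is enough to consider

$$
\mathcal T_m=\{T\in\mathbb R^{p\times m}:\ \|T\|_1\le1,\ \|t_1\|_1\ge\dots\ge\|t_m\|_1\}.
$$

**Step 1: the width of $\mathcal T_m$ is bounded independently of $m$.** We claim that every fixed matrix $K$ satisfies

$$
\mathbb E\sup_{T\in\mathcal T_m}\langle H,KT\rangle\le w(K)+2\rho(K). \tag{9}
$$

The variables $M_j=\max_{\|z\|_1\le1}\langle h_j,Kz\rangle$ are nonnegative and i.i.d., with mean $w(K)$ and variance at most $\rho(K)^2$. Let $\bar M_j$ be the average of the first $j$ of them. Summation by parts gives, for $T\in\mathcal T_m$,

$$
\langle H,KT\rangle\le\sum_j\|t_j\|_1M_j\le\max_j\bar M_j .
$$

The $\bar M_j$ form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\max_j|\bar M_j-w(K)|\le2\rho(K)$. This proves (9).

**Step 2: stacking sample and population.** Put

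$$
\tilde A=\frac1{\sqrt2}\begin{bmatrix}A\\B\end{bmatrix},\qquad f_T(G)=\|\tilde AT\|_* .
$$

If $X_1$ and $X_2$ are contractions, so is the stacked matrix $[X_1;X_2]/\sqrt2$. Hence $f_T\ge\frac12(\|AT\|_*+\|BT\|_*)$.

Let $(v_j)$ be an orthonormal basis of right singular vectors of $BT$. Then $f_T\le\sum_j\|\tilde ATv_j\|$ and $\mathbb E\|\tilde ATv_j\|^2=\|BTv_j\|^2$, so $\mathbb Ef_T\le\|BT\|_*$. These two bounds give

$$
\|AT\|_*-\|BT\|_*\le2(f_T-\mathbb Ef_T). \tag{10}
$$

**Step 3: the gradient is Lipschitz in $T$.** The matrix $Y=\tilde AT$ has the same kernel as $BT$ for every $G$, so $f_T$ is smooth. Let $X$ be the partial isometry in the polar decomposition of $Y$. Split $X=[X_1;X_2]$ and $Y=[Y_1;Y_2]$ in the same way as $\tilde A$. Since $Y_1=GY_2/\sqrt n$ and $Y_2$ does not depend on $G$,

$$
\nabla f_T(G)=X_1Y_2^T/\sqrt n .
$$

Now $X_1Y_2^T$ is an off-diagonal block of the symmetric matrix $XY^T=(YY^T)^{1/2}$. Such a block carries at most half of the squared Frobenius norm of a symmetric matrix. So (g) gives

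$$
\|\nabla f_T(G)-\nabla f_{T'}(G)\|_F\le\|\tilde A(T-T')\|_F/\sqrt n . \tag{11}
$$

**Step 4: comparison.** Apply (e) with $\Phi=\max$ to finite subsets of $\mathcal T_m$, and pass to the limit. Then, conditionally on $G$, apply (b) with (11), followed by (9). With (10), we obtain

$$
\begin{aligned}
\mathbb E\sup_{\mathcal T_m}\big(\|AT\|_*-\|BT\|_*\big)&\le\pi\,\mathbb E\sup_{\mathcal T_m}\langle G',\nabla f_T(G)\rangle\\
&\le\frac\pi{\sqrt n}\,\mathbb E\sup_{\mathcal T_m}\langle H,\tilde AT\rangle\le\frac\pi{\sqrt n}\,\mathbb E\big[w(\tilde A)+2\rho(\tilde A)\big].
\end{aligned} \tag{12}
$$

Split $h=(h_1,h_2)$. Given $h_1$, the vector $\tilde A^Th$ is $N(0,\tau^2\Sigma)$ with $\tau^2=(1+\|h_1\|^2/n)/2$. Since $\mathbb E\tau\le1$, we get $\mathbb Ew(\tilde A)\le w$. By (b),

$$
\mathbb E\rho(\tilde A)\le(\mathbb E\rho(A)+\rho)/\sqrt2\le\sqrt2\rho+w/\sqrt{2n}.
$$

As $2\sqrt2\pi<9$, the right side of (12) is at most $[\pi(1+\sqrt{2/n})w+9\rho]/\sqrt n$.

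By monotone convergence, the same bound holds for the supremum over all $m$. This supremum is $\rho/\sqrt n$-Lipschitz in $G$, because $\|(G-G')BT\|_*\le\|G-G'\|_F\|BT\|_F$ and $\|BT\|_F\le\rho$. Fact (a) and homogeneity in $T$ finish the Gaussian case.

**Lipschitz images.** Isotropy and (a) force $\Lambda\ge1$. Step 2 uses only $\mathbb EA^TA=\Sigma$, and Step 3 is deterministic. Differentiating in the underlying Gaussian variables multiplies (11), (12) and the final Lipschitz constant by $\Lambda$. Facts (e) and (b), applied to $A^Th_1$ given $h_1$, yield $\mathbb Ew(A)\le\frac\pi2\Lambda w$. We conclude with $w(\tilde A)\le(w(A)+w)/\sqrt2$ and $\rho(\tilde A)\le\sqrt{\pi/2}\,w(\tilde A)$. ∎

### 7.3 Proof of Lemma 2.3 and Theorem 2.4

**Lemma 2.3.** By rotation invariance we may take $Y=[D;0]$, with $D$ an $m\times m$ positive diagonal matrix. Split $G=[G_1\ G_2]$ accordingly, and let $G_1D=XP$ be the polar decomposition. Then

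$$
J_Y=\begin{bmatrix}D^{-1}P\\G_2^TX\end{bmatrix}.
$$

The lower block is standard Gaussian and independent of $G_1$, so only the upper block needs attention.

The matrix $P^2$ has the Wishart density, proportional to $\det(S)^{(n-m-1)/2}e^{-\operatorname{tr}(D^{-2}S)/2}$. The Jacobian of $P\mapsto P^2$ is $\prod_{i\le j}(p_i+p_j)$, where the $p_i$ are the eigenvalues of $P$. So, as in [13], the density of $P$ on the positive definite cone is proportional to

$$
\psi(P)\,e^{-\|D^{-1}P\|_F^2/2},\qquad\psi(P)=\det(P)^{n-m}\prod_{i<j}(p_i+p_j).
$$

The last product is the determinant of the operator $\Omega\mapsto P\Omega+\Omega P$ on skew-symmetric matrices. This operator is positive definite and depends linearly on $P$. Since $\log\det$ is concave and $n\ge m$, the function $\psi$, extended by zero outside the cone, is log-concave.

Thus $D^{-1}P$ has a density of the type in (f) on the space $\{D^{-1}Q:Q=Q^T\}$, equipped with the Frobenius norm. All its exponential tilts are of the same type. By (f), its log-Laplace transform has Hessian at most $I$ everywhere, which proves the lemma. ∎

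**Theorem 2.4.** Adding zero rows to $Y$ changes neither side of (5), so assume $p\ge m$. Put $\xi_Y=\|GY\|_*-\mathbb E\|GY\|_*$. Let $Y$ and $Y'$ have rank $m$, and set $Y_s=Y'+s(Y-Y')$.

For all but finitely many $s$, $Y_s$ has rank $m$. Then $GY_s$ almost surely has rank $m$, and the gradient of $Y\mapsto\|GY\|_*$ at $Y_s$ is $J_{Y_s}$. By Fubini's theorem, almost surely

$$
\xi_Y-\xi_{Y'}=\int_0^1\langle Y-Y',J_{Y_s}-\mathbb EJ_{Y_s}\rangle\,ds .
$$

Jensen's inequality and Lemma 2.3 give the hypothesis of (c), which extends by continuity to matrices of any rank. Since $\xi_0=0$, applying (c) to $\xi$ and $-\xi$ proves (5).

For the last statement take $\mathcal Y=B\mathcal T_n$, and use (9), (2) and (a). ∎

### 7.4 Proof of Theorem 4.1

**Part 2.** If $n^\delta<r$, then $n$ is bounded in terms of $\delta$, and any element of $\mathcal Z_k$ will do, since $R\le\sqrt k$. Otherwise $m\le n_1$. We show that every $Y$ with $m$ columns satisfies

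$$
\Big|\sum_lb_l\nu_{n_l}(Y)-\|Y\|_*\Big|\le C_r(m/n)^{(r+1)/2}\|Y\|_* . \tag{13}
$$

We may take $Y$ square. For a standard Gaussian $n'\times m$ matrix $G$, put

$$
\Xi=G^TG/n'-I,\qquad F(\Xi)=\operatorname{tr}\big(Y^T(I+\Xi)Y\big)^{1/2},
$$

so that $\nu_{n'}(Y)=\mathbb EF(\Xi)$. The identity $\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s$, valid for $s\ge0$, gives

$$
F(\Xi)=\|Y\|_*+\frac1\pi\int_0^\infty\log\det(I+K_t^T\Xi K_t)\,dt,\qquad K_t=Y(Y^TY+t^2I)^{-1/2}.
$$

Here $\|K_t\|_2\le1$ and $\int_0^\infty\|K_t\|_F^2\,dt=\frac\pi2\|Y\|_*$. The homogeneous polynomials

$$
F_q(\Xi)=\frac{(-1)^{q+1}}{\pi q}\int_0^\infty\operatorname{tr}\big[(K_t^T\Xi K_t)^q\big]\,dt
$$

therefore satisfy $|F_q(\Xi)|\le\frac12\|\Xi\|_2^q\|Y\|_*$. It follows that

$$
\Big|F(\Xi)-\|Y\|_*-\sum_{q=1}^rF_q(\Xi)\Big|\le(r+1)(2\|\Xi\|_2)^{r+1}\|Y\|_* . \tag{14}
$$

For $\|\Xi\|_2\le\frac12$, this comes from the series of the logarithm. Otherwise we bound each term separately, using $|F(\Xi)-\|Y\|_*|\le\|\Xi\|_2\|Y\|_*$.

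The matrix $\Xi$ is an average of $n'$ i.i.d. centered matrices. Expand $\mathbb EF_q(\Xi)$ by multilinearity, and group the terms according to which of the $q$ indices coincide. A partition into $b$ blocks has coefficient $n'(n'-1)\cdots(n'-b+1)/n'^q$. It contributes only if it has no singleton, and then $1\le b\le q/2$. Hence $\mathbb EF_q(\Xi)$ is a polynomial in $1/n'$, of degree at most $q-1$ and without constant term.

The $b_l$ are the Lagrange weights which evaluate at $0$ a polynomial of degree less than $r$ from its values at the nodes $1/n_l$. So they sum to one and cancel $\mathbb EF_1,\dots,\mathbb EF_r$. Then (14) and (d) prove (13).

Now $(m/n)^{(r+1)/2}\le n^{-1/2}$ and $\|BT\|_*\le\|T\|_1$. Combining (13) with Theorem 2.4 for each $A^{(l)}$, we find that

$$
\tilde\Delta=\sup_{T\in\mathbb R^{p\times m},\ \|T\|_1\le1}\big|\tilde N(T)-\|BT\|_*\big|
$$

has expectation at most $C_\delta\sqrt{L/n}$. Since $\|Z_c\|_1\le\sqrt{mk}$ on $\mathcal Z_k$, formula (3) gives $R(\tilde Z)\le2\sqrt k\,\tilde\Delta$.

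**Part 3.** We use Fano's method, as in [4, 20]. Form $mk$ disjoint batches of $q=\lfloor g/(mk)\rfloor$ groups each. Consider a maximal family of unit vectors of $\mathbb R^d$ with pairwise inner products at most $1/2$ in modulus. It has at least $\max(1,e^{d/8}/2)$ members, since the corresponding double caps cover the sphere and have measure at most $2e^{-d/8}$. Each batch thus contains $M$ such vectors, each supported in one group, where

$$
M\ge256,\qquad\log M\ge\tfrac18\big(d+\log\tfrac g{mk}\big).
$$

A word of $\{1,\dots,M\}^{mk}$ selects one vector in each batch. Let $v_j$ be the sum of the $j$-th run of $k$ selected vectors, divided by $\sqrt k$. Then $V=[v_1\dots v_m]\in\mathcal Z_k$ and $V^TV=I$.

A Hamming ball of radius $mk/4$ contains at most $2^{mk}M^{mk/4}$ words. So there are at least $M^{mk/2}$ words at mutual distance at least $mk/4$. Any two of them satisfy

$$
\|VV^T-V'V'^T\|_F^2\ge2\sum_j\big(1-|\langle v_j,v'_j\rangle|\big)\ge m/4 .
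$$

To each of these words we associate

$$
\Sigma=\tfrac12(I+\theta VV^T),\qquad\theta^2=\min\{1,\ k\log M/(2n)\}.
$$

Then $\rho\le1$. The Kullback–Leibler divergence of the sample from one with covariance $I/2$ is $\frac{nm}2(\theta-\log(1+\theta))\le mk\log M/8$.

Let $\hat P$ be a rank $m$ orthogonal projector whose range contains the $\hat z_j$. By Fano's inequality, the nearest-projector test errs with probability at least $1/2$ for some word, and an error implies $\|\hat P-VV^T\|_F^2\ge m/16$. By (4), $V$ is optimal and

$$
\operatorname{var}(BV)-\operatorname{var}(B\hat Z)\ge\tfrac\theta4\|\hat P-VV^T\|_F^2 .
$$

As $\operatorname{var}(BV)\le m$, we get $R(\hat Z)\ge0$ always, and $R(\hat Z)\ge\theta/128$ when the test errs. ∎

### 7.5 Proof of Proposition 5.2

**The distribution.** Let $W$ be the orthogonal Walsh matrix of order $h$. Let $O=WQ$, where $Q$ is the diagonal sign matrix of a bent function. All entries of $W$, $O$ and $OW$ equal $\pm h^{-1/2}$. Put

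$$
M=\frac1{\sqrt2}\begin{bmatrix}W&0\\OW&O\end{bmatrix}.
$$

An observation is a uniformly chosen row of $\sqrt{2h}\,M$, multiplied by an independent random sign. Suppose row $a$ is drawn $N_a$ times, and let $D=\operatorname{diag}(\sqrt{2hN_a/n})$. Then $\Sigma=M^TM$ and $A^TA=M^TD^2M$. By (3), we may replace $B$ by $M$ and $A$ by $DM$.

**The loadings.** Let $J\subset\{1,\dots,h\}$ hold the $h/2$ indices with the largest $N_a$, and let $Z$ consist of $e_1,\dots,e_h$ and the $e_{h+a}$, $a\in J$. Let $c$ equal $\alpha/\sqrt h$ on the first family and $\beta/\sqrt h$ on the second, with $\alpha^2+\beta^2/2=1$.

After conjugation by $\operatorname{diag}(I,O)$, the matrix $2h\,MZ_cZ_c^TM^T$ splits into the blocks

$$
\begin{bmatrix}\alpha^2&\alpha^2\\\alpha^2&\alpha^2+\beta_a^2\end{bmatrix},\qquad\beta_a=\beta\,\mathbf 1_{a\in J},\quad a=1\dots h .
$$

The square root of block $a$ has trace $\tau_a=\sqrt{\alpha^2+(\alpha+\beta_a)^2}$ and upper left entry $\alpha(\alpha+\beta_a)/\tau_a$. Let $S=(MZ_cZ_c^TM^T)^{1/2}$, and choose $\alpha,\beta\ge0$ to maximize $\operatorname{tr}S$. This choice does not depend on $h$ or $J$. Both numbers are positive, because both partial derivatives of $\operatorname{tr}S$ are positive.

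**The population value.** The function $\|MZ_c\|_*$ is concave in $(c_j^2)$. Its partial derivatives are $\frac12(Mz_j)^TS^+Mz_j$, where $S^+$ is the pseudo-inverse. By the block form and the flatness of $W$, they are constant on each of the two families. The two constants agree by the choice of $\alpha,\beta$. So $c$ is a global maximizer in (3), and $\sqrt{\operatorname{var}(BZ)}=\operatorname{tr}S$.

**The sample value.** Since $\|DMZ_c\|_*=\|DS\|_*\ge\operatorname{tr}DS$,

$$
\sqrt{\operatorname{var}^\gamma(AZ)}-\sqrt{\operatorname{var}(BZ)}\ge\sum_a(D_{aa}-1)S_{aa}-\gamma\sqrt m . \tag{15}
$$

The numbers $s_a=\sqrt{2h}\,S_{aa}$ take a value $s_+$ on $J$, and a smaller value $s_-$ on the rest of $\{1,\dots,h\}$. Because $O$ is flat, they take a single value on the last $h$ indices. These three values are absolute constants.

By the central limit theorem, as $n\to\infty$, $\sqrt n$ times the sum in (15) converges in law to $\frac12\sum_as_a(\zeta_a-\bar\zeta)$. Here the $\zeta_a$ are independent standard Gaussians with average $\bar\zeta$, and $J$ indexes the larger half of $\zeta_1,\dots,\zeta_h$. Divided by $h$, this limit tends in probability to $(s_+-s_-)/(2\sqrt{2\pi})>0$ as $h\to\infty$. On the same scale, the penalty $\gamma\sqrt m$ equals $3c_0/2$. Any small enough $c_0$ therefore works. ∎
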